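# One Memoryless Learning Rule Makes Potential Games Resilient to Every Pattern of Weak Communication Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown, Borowski and Marden showed that if one agent in a potential game loses sight of one weakly coupled agent, log-linear learning can select arbitrarily poor states. We show that this can be prevented, for any number of failures at once, by also designing when agents revise. We give a single memoryless rule for finite potential games whose potential is the welfare. Each agent knows its own utility function and whom it cannot see, but nothing about failures elsewhere. Under any fixed pattern of failures, every stochastically stable state is within $\sum_i d_i\tau_i$ of optimal, where agent $i$ interacts with $d_i$ others and $\tau_i$ is the strongest coupling it has lost. The bound does not depend on the number of actions. In the worst case over a given interaction graph and given small bounds on the $\tau_i$, no rule improves it by more than a factor of two, even with unlimited memory. When all failures are two-way, a simpler rule loses at most the total coupling of the failed links, and the constant is optimal. The general rule discards some working links; without this step, exponentially weak couplings can cause a constant loss. Its guarantee concerns the long run only, since it uses widely separated revision rates.

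## I. Introduction

A common way to design a multiagent system is to arrange, offline, that the agents play a potential game whose potential is the system objective. Online, they run log-linear learning, which concentrates on the optimal action profiles as its noise vanishes [3]–[5]. This requires every agent to observe the actions on which its utility depends.

Brown, Borowski and Marden [1] asked how an agent should react when one of these observations is lost. In their model the agent replaces its unknown payoff by a *proxy payoff* and carries on learning. They found three-player games in which the hidden agent changes the observer's payoff by at most $\epsilon$, yet every acceptable proxy reduces long-run welfare from $1$ to at most $\epsilon$ [1, Thms. 5 and 7]. They expected multiple failures to be worse still, and they asked whether memory might help.

The following welfare function shows where the trouble comes from.

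| $W$ | $a_2=0$ | $a_2=1$ |
|---|---|---|
| $a_1=0$ | $0$ | $y$ |
| $a_1=1$ | $x$ | $x+y+\delta$ |

Suppose Player 1 cannot see Player 2 and values action $1$ at $x+\delta$. Around the loop $00\to10\to11\to01\to00$, the gains perceived by the movers add up to $\delta$ instead of $0$. Any other proxy gives the same sum. In a larger game such discrepancies accumulate and can push the system far downhill.

Now let Player 2 wait whenever $a_1=1$. The loop disappears, and the remaining perceived gains are exact differences of a function within $\delta$ of $W$. But the player who must wait is the one who has noticed no failure. Had the opposite link failed, Player 1 would have had to wait. If both always wait, the profile $11$ is never reached. With many failures, these requirements can also form cycles. This raises three questions.

1. Can one rule, fixed offline, cope with every pattern of weak failures?
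2. How much welfare must be lost, and does memory reduce the worst case?
3. Should agents ever ignore links that still work?

Section III treats two-way failures. Theorem 2 shows that a simple waiting convention makes learning exactly reversible, with loss at most the total coupling of the failed links.

Section IV contains the main result, Theorem 3, which allows arbitrary one-way failures known only to the observer. Each agent discards all links no stronger than the strongest one it has lost, and agents that have lost stronger links revise faster. The right waiting convention then emerges without any agent knowing it.

Section V shows that the resulting worst-case loss is optimal within a factor of two among all rules. It is exactly optimal when no two affected agents interact. Section VI gives an exponential form of the informational paradox of [1, Thm. 12]: if agents running our rule keep all their working links, the loss can rise from $O(n^22^{-n})$ to a constant.

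The closest earlier guarantee for general potential games is [1, Thm. 13]. It bounds the loss from one failure by $8\epsilon(|\mathcal A|-1)$, where $|\mathcal A|$ is the number of action profiles, using the near-potential games of Candogan, Ozdaglar and Parrilo [6]. The perturbation bounds of [7] also grow exponentially with the number of agents. Muralidharan, Yan and Mostofi [8] treat random failures that become rare as the noise vanishes. For submodular and resource allocation problems, [2] studies local repair of utility functions and [9] studies which links can be removed. Our results need no such structure and allow permanent failures.

Several of our tools are borrowed. Waiting for others to occupy a fixed state is the mechanism of kinetically constrained spin models [10], and constrained moves in log-linear learning appear in [5]. Agents learning on separate time scales appear in [11]. Our perturbation estimate uses the electrical description of reversible chains [12].

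## II. Model

### A. Game theoretic preliminaries

A game $G$ has players $\mathcal I=\{1,\dots,n\}$, finite action sets $\mathcal A_i$, and utilities $U_i$ on $\mathcal A=\prod_i\mathcal A_i$. Let $m=\max_i|\mathcal A_i|$. Throughout, $G$ is a potential game [3] whose potential is the welfare $W:\mathcal A\to[0,1]$:
$$U_i(a_i',a_{-i})-U_i(a)=W(a_i',a_{-i})-W(a).\tag{1}$$

One arbitrary action of each player is labeled $0$ and called its *baseline*. It need not be a null action. From $U_i$ alone, player $i$ can compute its marginal contribution
$$\Delta_i(a)=U_i(a)-U_i(0,a_{-i})=W(a)-W(0,a_{-i}).$$
Writing $a^{(i)}=(a_1,\dots,a_i,0,\dots,0)$, we have the telescoping identity
$$W(a)=W(\mathbf 0)+\sum_i\Delta_i(a^{(i)}).\tag{2}$$

### B. Modeling communication failures

A *failure pattern* $H$ specifies, for each $i$, the set $H_i\subseteq\mathcal I\setminus\{i\}$ of players *hidden* from $i$. The other players are *visible* to $i$. The pattern is *two-way* if $j\in H_i$ implies $i\in H_j$. The basic model of [1] has $H_1=\{2\}$ and no other failures.

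**Definition 1.** The *coupling* of distinct players $i$ and $j$ is
$$c_{ij}=\max\big|U_i(a_i,a_j,z)-U_i(a_i',a_j,z)-U_i(a_i,a_j',z)+U_i(a_i',a_j',z)\big|,$$
where the maximum is over $a_i,a_i',a_j,a_j'$ and the actions $z$ of the remaining players.

By (1), $U_i$ may be replaced by $W$ here. Hence $c_{ij}=c_{ji}\in[0,2]$: the two ends of a link compute the same number without communicating.

In [1], player $j$ is *$\epsilon$-inconsequential* to $i$ if changing $a_j$ never changes $U_i$ by more than $\epsilon$. This implies $c_{ij}\le2\epsilon$. We write
$$d_i=|\{j\ne i:c_{ij}>0\}|,\qquad \tau_i=\max_{j\in H_i}c_{ij},$$
with $\tau_i=0$ if $H_i$ is empty.

Our proxy payoffs apply the maximum evaluator of [1] to marginal contributions. For $S\subseteq\mathcal I\setminus\{i\}$, let $\Delta_i^S(a)$ be the maximum of $\Delta_i$ over all profiles that agree with $a$ outside $S$. This function does not depend on the actions in $S$, and it vanishes when $a_i=0$. Changing the actions in $S$ one at a time gives
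$$0\le\Delta_i^S(a)-\Delta_i(a)\le\sum_{j\in S}c_{ij}.\tag{3}$$

### C. Online learning

A *learning rule* is fixed offline and has a parameter $\beta>0$. Online, player $i$ knows its index, the action sets, $U_i$ and $H_i$, and it observes the visible players. As in [1], no oracle reveals realized payoffs. The initial profile is fixed independently of the utilities.

A general rule may use unlimited memory, shared randomness, and arbitrary messages from visible players. A rule is *memoryless* if play is a time-homogeneous Markov chain on $\mathcal A$, and the law of $a_i(t+1)$ given $a(t)$ depends only on $\beta$, on what $i$ knows, and on the current actions outside $H_i$.

In the rules we construct, one uniformly random player is selected at each step. It either repeats its action or *revises*, which means that it chooses $x\in\mathcal A_i$ with probability
$$p_i(x\mid a)=\frac{e^{\beta u_i(x,a_{-i})}}{\sum_{y\in\mathcal A_i}e^{\beta u_i(y,a_{-i})}},\tag{4}$$
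where $u_i$ is its proxy payoff. For $V:\mathcal A\to\mathbb R$, let $\pi^V$ be the distribution proportional to $e^{\beta V}$. Ordinary log-linear learning has stationary distribution $\pi^W$ [4].

### D. Assessing the quality of a rule

A profile $a$ is *stochastically stable* if
$$\limsup_{\beta\to\infty}\ \limsup_{T\to\infty}\ \frac1T\sum_{t<T}\Pr[a(t)=a]>0.$$
This is the usual notion for ergodic chains whose stationary distributions converge. The *loss* of a rule is
$$\operatorname{Loss}(G,H)=\max W-\min\{W(a):a\text{ is stochastically stable}\}.$$
This is the additive version of the pessimistic quality measure of [1].

## III. Waiting absorbs two-way failures

The **gated rule** is defined as follows.

1. Player $i$ uses the proxy $u_i(a)=\Delta_i^{S_i}(a^{(i)})$, where $S_i=\{j\in H_i:j<i\}$.
2. When selected, it revises if every visible player $j>i$ is at baseline. Otherwise it repeats its action.

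**Theorem 2.** *Let $H$ be any two-way pattern, and let $\Gamma=\sum_i\sum_{j\in S_i}c_{ij}$ be the total coupling of the failed links. There is a function $V$ with $W\le V\le W+\Gamma$ such that, for every $\beta$, the gated rule is ergodic and reversible with stationary distribution $\pi^V$. In particular,*
$$\operatorname{Loss}(G,H)\le\Gamma.$$
*Moreover, for $\delta\in(0,1)$, every initial profile, and all $t\ge n^2m|\mathcal A|e^{3\beta}\big(\beta+\log(|\mathcal A|/\delta)\big)$,*
$$\mathbb E\,W(a(t))\ge\max W-\Gamma-\frac{\log|\mathcal A|}{\beta}-\delta.\tag{5}$$

The reason can be read from (2), once each term is replaced by its proxy. A move by $i$ could affect the terms of later players. Those visible to $i$ are at baseline, so their terms vanish. Those hidden from $i$ cannot see $i$ either, so their terms do not change.

Each failed link is thus charged once, however large the action sets are. The surviving network may even be disconnected.

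## IV. What if only one end of a link notices the failure?

The argument above breaks down if a later player uses $a_i$ while $i$ cannot see that player. We need an order of the players in which this never happens. That order must depend on the failure pattern, which no player knows.

The **ranked rule** has an integer resolution $L\ge1$. Player $i$ computes its *level* $\ell_i=\lceil L\tau_i\rceil$ and its *rank* $r_i=n\ell_i+i$. The ranks are distinct and at most $R=n(2L+1)$. The player then acts as follows.

1. It *discards* the players in $D_i=\{j\ne i:c_{ij}\le\ell_i/L\}$ and *retains* the set $N_i$ of all remaining other players. Note that $H_i\subseteq D_i$.
2. It uses the proxy $u_i=\Delta_i^{D_i}$.
3. When selected, it revises with probability $e^{-4\beta\kappa_i(a)}$, where its *delay* is
$$\kappa_i(a)=n(R-r_i)+|\{j\in N_i:a_j\ne0\}|.\tag{6}$$

This rule is memoryless and sends no messages. Unless stated otherwise, we take $L=\lceil\beta\rceil$.

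**Theorem 3.** *For every potential game $G$ and every failure pattern $H$, the ranked rule satisfies*
$$\operatorname{Loss}(G,H)\ \le\ \sum_i\ \sum_{j\ne i:\ c_{ij}\le\tau_i}c_{ij}\ \le\ \sum_id_i\tau_i.\tag{7}$$
*More precisely, fix any $L$ and $\beta$, and put*
$$\Lambda_L=\sum_i\sum_{j\in D_i}c_{ij},\qquad\eta=2n^2m|\mathcal A|e^{-\beta}.$$
*If $\Lambda_L\le1$ and $\eta<1$, there is a function $V$ with $W\le V\le W+\Lambda_L$ such that the unique stationary distribution $\mu$ satisfies*
$$(1-\eta)\,\pi^V(a)\le\mu(a)\le\frac{\pi^V(a)}{1-\eta}\qquad\text{for all }a\in\mathcal A.\tag{8}$$
*If no link fails, then $\mu=\pi^W$ for every $L$ and $\beta$.*

Two observations drive the proof. First, couplings are symmetric. So if a player retains someone of lower rank, that player retains it in return. The order by rank therefore has the property used in Section III.

Second, a player does not need to know which of its neighbors rank higher, because (6) makes it prefer to wait for all of them. Lower-ranked neighbors are effectively frozen on its time scale, so they only rescale its clock. Higher-ranked neighbors fluctuate quickly, and it moves almost exclusively when they are at baseline.

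Since $\epsilon$-inconsequentiality gives $c_{ij}\le2\epsilon$, the following is immediate.

**Corollary 4.** *Suppose at most $f$ players lose links, and every hidden player is $\epsilon$-inconsequential to each player from whom it is hidden. Then the ranked rule, which knows neither $f$ nor $\epsilon$, has loss at most $2f(n-1)\epsilon$.*

In the three-player counterexamples of [1], stable welfare therefore rises from at most $\epsilon$ to at least $1-4\epsilon$. There is no conflict with the impossibility results of [1], which keep the revision process fixed. Here all players follow (6), including those with no failures.

*Remark (intermittent failures).* Suppose links fail and recover arbitrarily, and each player remembers the largest $\tau_i$ it has experienced. These values change only finitely often. Play then eventually coincides with one of countably many ergodic chains driven by the same random draws, indexed by a starting time, a starting profile and a vector $\tau$. Almost surely, its empirical distribution converges to the distribution $\mu$ for the pattern of all links that ever fail.

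## V. Can any rule do better?

### A. Rules with unlimited memory

**Theorem 5.** *Let $\prec$ be a linear order on the players, and suppose that $j\in H_i$ whenever $i\prec j$. Assign weights $w_{ij}\ge0$ to the unordered pairs, with total $w\le1/2$, and let $q\ge2$ be an integer. For every learning rule, there is a potential game with $c_{ij}=w_{ij}$ for all pairs and*
$$\operatorname{Loss}(G,H)\ge(1-1/q)\,w.$$

Letting all links fail shows that the constant $1$ multiplying $\Gamma$ in Theorem 2 cannot be reduced.

To compare with Theorem 3, fix a graph $E$ on the players and numbers $\epsilon_i\ge0$. Let $\mathcal C(E,\epsilon)$ be the class of pairs $(G,H)$, with arbitrary finite action sets, in which $c_{ij}=0$ outside $E$ and $\tau_i\le\epsilon_i$ for every $i$. Put
$$\Phi=\sum_{\{i,j\}\in E}\max(\epsilon_i,\epsilon_j).$$

**Corollary 6.** *If $\Phi\le1/2$, the supremum of the loss over $\mathcal C(E,\epsilon)$ is at least $\Phi$ for every rule, and at most $2\Phi$ for the ranked rule. If, in addition, no edge joins two players with positive $\epsilon_i$, the supremum for the ranked rule is exactly $\Phi$.*

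One memoryless rule is therefore within a factor of two of optimal on all these classes simultaneously. On these classes, memory and messages can improve the worst case by at most that factor.

### B. A single failure in an otherwise complete network

Theorem 5 uses patterns in which some information cannot be relayed. A memoryless rule must lose welfare even when relays are available.

**Proposition 7.** *Let $2\in H_1$ and $0<c\le2/n$. For every memoryless rule, there is a binary-action potential game with $c_{12}=c$, all other couplings zero, and $\operatorname{Loss}(G,H)\ge c/2$.*

If this is the only failure, Theorem 3 bounds the loss in such a game by $c$.

## VI. The informational paradox is exponentially strong

Step 1 of the ranked rule throws away correct information. Define the *undiscarding variant* by setting $D_i=H_i$ in that step and changing nothing else.

**Proposition 8.** *For each $n\ge5$, there is a binary-action potential game with all couplings at most $2^{1-n}$, and a pattern with $|H_i|\le1$ for all $i$, such that the undiscarding variant has loss at least $1/32$. On the same instance, the ranked rule has loss at most $n^22^{1-n}$.*

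In this example the dominant transitions follow a Gray code, and the error doubles from each player to the next slower one. The suggestion in [1] to sever links preemptively thus extends beyond identical-interest games. Step 1 tells each player, from local information, which links to sever.

## VII. Conclusions

Potential games can be made resilient to arbitrary patterns of weak failures, provided the designer controls revision times as well as proxy payoffs. The loss is linear in the couplings and independent of the number of actions. Its worst-case value is optimal within a factor of two.

Two limitations remain. The ranked rule uses revision probabilities as small as $e^{-\Theta(\beta n^2L)}$, and we make no claim that it converges quickly. Also, (7) charges a player for the working links it discards. Corollary 6 justifies this charge when the player may have lost all those links. We do not know whether one memoryless rule can achieve loss $O\big(\sum_i\sum_{j\in H_i}c_{ij}\big)$ for every one-way pattern.

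## APPENDIX: Proofs

We use three elementary facts.

**(F1)** If $W\le V\le W+\Lambda$, every maximizer of $V$ has welfare at least $\max W-\Lambda$. Also, $\mathbb E_{\pi^V}W\ge\max W-\Lambda-\beta^{-1}\log|\mathcal A|$. Indeed, $\beta\,\mathbb E_{\pi^V}V$ plus the entropy of $\pi^V$ equals $\log\sum_ae^{\beta V(a)}$, which is at least $\beta\max V$.

**(F2)** If $V$ takes values in $[0,2]$, then $\pi^V(a)\ge e^{-2\beta}/|\mathcal A|$ for all $a$.

**(F3)** Changing $a_i$ changes $\Delta_i$, and hence $\Delta_i^S$, by at most $1$. Thus $p_i(x\mid a)\ge e^{-\beta}/m$ in all our rules.

**Lemma 9.** *Suppose $u_i$ depends only on $a_i$ and the actions in $N_i\subseteq\mathcal I\setminus\{i\}$, and vanishes when $a_i=0$. Suppose also that*
$$i<k\ \text{ and }\ i\in N_k\quad\Longrightarrow\quad k\in N_i.\tag{9}$$
*Call a unilateral move $a\to a'$ by player $i$* ordered *if $a_k=0$ for all $k\in N_i$ with $k>i$. Define*
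$$V(a)=W(\mathbf 0)+\sum_ku_k(a^{(k)}).$$
*Then every ordered move by $i$ satisfies $V(a')-V(a)=u_i(a')-u_i(a)$.*

*Proof.* Terms with $k<i$ do not involve $a_i$. For the term $k=i$, the profiles $a$ and $a^{(i)}$ agree on $N_i\cup\{i\}$, so $u_i(a^{(i)})=u_i(a)$. The same holds for $a'$.

Now let $k>i$. If $k\in N_i$, then $a_k=a_k'=0$ and the term vanishes at both profiles. If $k\notin N_i$, then $i\notin N_k$ by (9), and the term does not involve $a_i$. ∎

The reverse of an ordered move is ordered. Ordered moves also connect $\mathcal A$, because they lead from any $a$ through $a^{(n-1)},a^{(n-2)},\dots$ to $\mathbf 0$. Here and below, steps that change nothing are omitted.

**Lemma 10.** *Let $P$ be an irreducible finite Markov chain with stationary distribution $\mu$, and let $\pi$ be a positive probability vector. Let $O$ be a connected graph on the states whose edges satisfy*
$$C(x,y):=\pi(x)P(x,y)=\pi(y)P(y,x)>0.$$
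*Let $B$ be the set of transitions $(x,y)$ with $x\neq y$, $P(x,y)>0$ and $\{x,y\}\notin O$. For each of them, let $\rho(x,y)$ be the sum of $1/C$ along some path in $O$ from $x$ to $y$. If*
$$\sum_{(x,y)\in B}\pi(x)P(x,y)\rho(x,y)\le\eta<1,\tag{10}$$
*then $(1-\eta)\pi\le\mu\le\pi/(1-\eta)$.*

*Proof.* We may assume the paths are simple. Let $K$ be the weighted Laplacian
$$(Kg)(x)=\sum_{y:\{x,y\}\in O}C(x,y)\big(g(x)-g(y)\big),$$
and put $h=\mu/\pi$. Balance of stationary flow at each state gives
$$Kh=\sum_{(x,y)\in B}\mu(x)P(x,y)(\mathbf 1_y-\mathbf 1_x).$$

Since $O$ is connected, the equation $Kg=\mathbf 1_y-\mathbf 1_x$ has a solution $g=g_{xy}$. This function is harmonic outside $\{x,y\}$, so it attains its extrema in that set. Moreover,
$$g(y)-g(x)=\langle g,Kg\rangle=\sum_{\{v,v'\}\in O}C(v,v')\big(g(v)-g(v')\big)^2.$$
Cauchy–Schwarz along the chosen path gives $(g(y)-g(x))^2\le\rho(x,y)\langle g,Kg\rangle$. Hence $\max g-\min g\le\rho(x,y)$.

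The kernel of $K$ consists of the constants, so $h$ differs by a constant from $\sum_B\mu(x)P(x,y)g_{xy}$. It follows that
$$\max h-\min h\le\sum_B\mu(x)P(x,y)\rho(x,y)\le\eta\max h.$$
Since $\min h\le1\le\max h$, both claimed inequalities follow. ∎

### Proof of Theorem 2

Let $N_i$ be the set of other players visible to $i$. Condition (9) holds because $H$ is two-way. Take $V$ from Lemma 9. By (2) and (3), $W\le V\le W+\Gamma$.

The gated rule allows exactly the ordered moves. For such a move by $i$, (4) and Lemma 9 give
$$\frac{P(a,a')}{P(a',a)}=e^{\beta(u_i(a')-u_i(a))}=e^{\beta(V(a')-V(a))}.\tag{11}$$
The chain is irreducible and has positive holding probabilities. It is therefore ergodic and reversible with stationary distribution $\pi=\pi^V$. Its stable states are the maximizers of $V$, so (F1) bounds the loss.

For (5), assume $\Gamma\le1$, since otherwise there is nothing to prove. By (F2) and (F3), every ordered move has $\pi(a)P(a,a')\ge e^{-3\beta}/(nm|\mathcal A|)$. Every profile is at most $n$ such moves from $\mathbf 0$. With $T_\beta=n^2m|\mathcal A|e^{3\beta}$, Cauchy–Schwarz gives, for every function $g$,
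$$\operatorname{Var}_\pi g\le\max_a\big(g(a)-g(\mathbf 0)\big)^2\le T_\beta\,\langle g,(I-P)g\rangle_\pi.$$
The spectral gap is thus at least $1/T_\beta$.

Each single-player update is reversible and idempotent, so their average $P$ has nonnegative spectrum. The total variation distance from $\pi$ at time $t$ is therefore at most $(\min\pi)^{-1/2}e^{-t/T_\beta}$. By (F2), this is at most $\delta$ for the stated $t$. Now (F1) gives (5). ∎

### Proof of Theorem 3

Every unilateral move has positive probability, so the chain is ergodic. For the analysis only, relabel the players in increasing order of rank. Identity (2) holds in any order. Assume first that $\Lambda_L\le1$ and $\eta<1$.

*Step 1: ordered moves satisfy detailed balance.* If $i<k$, then $\ell_i\le\ell_k$. If also $i\in N_k$, then
$$c_{ik}=c_{ki}>\ell_k/L\ge\ell_i/L,$$
so $k\in N_i$. This is (9). Take $V$ from Lemma 9 and put $\pi=\pi^V$. By (2) and (3), $W\le V\le W+\Lambda_L$, so $V$ takes values in $[0,2]$.

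The delay $\kappa_i(a)$ does not depend on $a_i$. Hence (11) holds for ordered moves, and they form a graph $O$ as required in Lemma 10.

*Step 2: every other move has a faster detour.* Let $a\to a'$ be a move by $i$ that is not ordered, and put $\kappa=\kappa_i(a)$. Consider the path
$$a=a^{(n)},\ a^{(n-1)},\ \dots,\ a^{(i)},\ a'^{(i)},\ a'^{(i+1)},\ \dots,\ a'^{(n)}=a'.$$
It has fewer than $2n$ steps, all ordered. Each step has delay at most $\kappa-1$:

- A step by $k>i$ has delay at most $n(R-r_i-1)+n-1\le\kappa-1$.
- The step by $i$ starts at $a^{(i)}$. Some retained player $k>i$ has $a_k\ne0$, and that player has now been reset. The count in (6) has therefore fallen by at least one.

*Step 3: the other moves are negligible.* By (F2) and (F3), each step $x\to y$ of the detour satisfies
$$C(x,y)\ge\frac{e^{-2\beta}}{|\mathcal A|}\cdot\frac{e^{-4\beta(\kappa-1)}}{n}\cdot\frac{e^{-\beta}}m.$$
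On the other hand, $P(a,a')=n^{-1}e^{-4\beta\kappa}p_i(a_i'\mid a)$. Therefore
$$\frac{\pi(a)P(a,a')}{C(x,y)}\le\pi(a)\,p_i(a_i'\mid a)\,m|\mathcal A|e^{-\beta}.\tag{12}$$
Sum over the steps of the detour, and then over $a$, $i$ and $a_i'$. The left side of (10) is at most $2n^2m|\mathcal A|e^{-\beta}=\eta$. Lemma 10 gives (8).

*Step 4: the limit.* Let $L=\lceil\beta\rceil$. For all sufficiently large $\beta$, we have $D_i=\{j\ne i:c_{ij}\le\tau_i\}$, and the ranks order the players by $\tau_i$ with ties broken by original index. Thus $V$ is eventually independent of $\beta$, and $\Lambda_L$ equals the middle expression in (7).

If that expression exceeds $1$, the bound on the loss is trivial. Otherwise (8) holds with $\eta\to0$. The stable states are then the maximizers of $V$, and (F1) gives the first inequality in (7). The second follows from the definition of $d_i$.

Finally, if no link fails, only players with zero coupling are discarded. Then $u_i=\Delta_i$, and (11) holds for every move with $V=W$. ∎

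### Proof of Theorem 5

*The games.* For each pair $e=\{i,j\}$ with $i\prec j$, give player $i$ a variable $x_e\in\mathbb Z_q$ and player $j$ a variable $y_e\in\mathbb Z_q$. A player's action is the list of its variables. Let $[z]\in\{0,\dots,q-1\}$ denote the residue of $z$. For a vector $s=(s_e)$ with entries in $\mathbb Z_q$, define
$$W_s=1-\sum_ew_e\left(\frac{[x_e-y_e]}q+\mathbf 1\{y_e\ne s_e\}\right).$$
Then $W_s\in[0,1]$ and $\max W_s=1$.

Let $U_k$ be the sum of the terms $-w_e[x_e-y_e]/q$ with $k\in e$ and the terms $-w_e\mathbf 1\{y_e\ne s_e\}$ for which $k$ controls $y_e$. This is a potential game with potential $W_s$. Only the later endpoint of $e$ has a utility that depends on $s_e$.

For $y\ne y'$, the function $x\mapsto[x-y]-[x-y']$ takes exactly two values, which differ by $q$. Hence the coupling of the pair $e$ is $w_e$. Considering the cases $y_e=s_e$ and $y_e\ne s_e$ separately gives
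$$1-W_s(a)\ge\sum_ew_e\frac{[x_e-s_e]}q.\tag{13}$$

*The information constraint.* Fix $\beta$, a time $t$, and all the randomness of the rule. Every player receives information only from its predecessors. By induction on time, the action of player $i$ depends on $s$ only through the utilities of players $k\preceq i$.

List the pairs in increasing order of their later endpoints. Then $x_e(t)$ depends only on entries of $s$ listed before $s_e$. The map
$$s\mapsto\big(x_e(t)-s_e\big)_e$$
is therefore triangular and bijective. In particular, exactly one $s$ makes every coordinate equal to $q-1$.

Let $F_s$ be the set of profiles with $1-W_s\ge(1-1/q)w$. By (13), averaging over the randomness gives
$$\sum_s\sum_{a\in F_s}\Pr\nolimits_s[a(t)=a]\ge1\qquad\text{for every }t\text{ and }\beta.$$
The sum is finite and upper limits are subadditive. So for some $s$, some profile in $F_s$ is stochastically stable. ∎

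### Proof of Corollary 6

By (7), the loss of the ranked rule is at most $\sum_{\{i,j\}\in E}(\epsilon_i+\epsilon_j)$. This is at most $2\Phi$, and it equals $\Phi$ when every edge has an endpoint with $\epsilon_i=0$.

For the lower bound, order the players by nonincreasing $\epsilon_i$ and set $H_i=\{j:j\succ i\}$. For $i\prec j$, put $w_{ij}=\epsilon_i$ if $\{i,j\}\in E$, and $w_{ij}=0$ otherwise. The instances of Theorem 5 then lie in $\mathcal C(E,\epsilon)$ and have $w=\Phi$. Let $q\to\infty$. ∎

### Proof of Proposition 7

Fix $U_1=-\frac c2\mathbf 1\{a_1\ne a_2\}$. The probability that Player 1 switches action is then a function $\sigma_\beta(a_{-2})$, whatever the other utilities are.

Let $x^\beta$ maximize $\sigma_\beta$. If $\sigma_\beta\equiv0$, choose $x^\beta$ with $x_1^\beta\ne a_1(0)$. Some value $x^*$ occurs along an unbounded sequence of $\beta$. Extend $x^*$ to a profile $a^*$ by setting $a_2^*=a_1^*$, and define
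$$W(a)=1-\frac c2\Big(\mathbf 1\{a_1\ne a_2\}+\sum_{j\ge2}\mathbf 1\{a_j\ne a_j^*\}\Big),\qquad U_j=W\ \text{ for }j\ge2.$$
This game has the required couplings and has $W\in[0,1]$. Every profile other than $a^*$ loses at least $c/2$.

Take $\beta$ in the sequence, and let $\nu$ be the limit of the time-averaged laws of play. It is a stationary distribution. If $\sigma_\beta\equiv0$, then $\nu(a^*)=0$. Otherwise, equating the flows out of and into $\{a_1=a_1^*\}$ gives
$$\nu(a^*)\,\sigma_\beta(x^*)\le\nu(a_1\ne a_1^*)\,\sigma_\beta(x^*).$$
In both cases $\nu(a^*)\le1/2$. Hence some profile other than $a^*$ is stochastically stable. ∎

### Proof of Proposition 8

*The instance.* Let every utility equal
$$W(a)=\frac{1-a_2}{16}+3\sum_{k=3}^n2^{-k}a_k+2^{-n}\big((a_2+\dots+a_n)\bmod2\big)+2^{1-n}a_1a_n,$$
which lies in $[0,13/16]$. Set $H_1=\emptyset$, $H_k=\{k+1\}$ for $2\le k<n$, and $H_n=\{1\}$.

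All nonzero couplings equal $2^{1-n}$, so (7) gives the bound for the ranked rule. Also $\tau_1=0$ and $\tau_k=2^{1-n}$ for $k\ge2$. Thus rank order coincides with index order.

Let $\chi_k(a)=(-1)^{a_2+\dots+a_{k-1}}$, with $\chi_2=1$. The proxies of the undiscarding variant are
$$u_1=2^{1-n}a_1a_n,\qquad u_k=\lambda_ka_k\ \ (2\le k<n),\qquad u_n=(\lambda_n+2^{-n}\chi_n)a_n.$$
Here $\lambda_2=2^{-n}-\frac1{16}$, $\lambda_k=3\cdot2^{-k}+2^{-n}$ for $3\le k<n$, and $\lambda_n=5\cdot2^{-n}$. Define
$$v_k(a)=\lambda_k+2^{-k}\chi_k(a),\qquad V(a)=\sum_{k=2}^na_kv_k(a).$$
We have $0<v_2\le1/4$ and $0<v_k\le6\cdot2^{-k}$ for $k\ge3$. So $V$ takes values in $[0,2]$. Put $\pi=\pi^V$.

*The reversible moves.* Let $O$ consist of:

- all moves of player $n$;
- moves of a player $2\le k<n$ when $(a_{k+1},\dots,a_n)=(1,0,\dots,0)$;
- moves of Player 1 when all other players are at baseline.

In the second case, raising $a_k$ changes $V$ by $v_k-2\cdot2^{-(k+1)}\chi_k=\lambda_k$. In the other two cases the change in $V$ is also the change in the mover's proxy. So (11) holds on $O$.

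By downward induction on $k$, the moves in $O$ of players above $k$ connect any two profiles that agree in their first $k$ coordinates. In particular, $O$ is connected.

*The remaining moves.* Let $a\to a'$ be a move of player $k$ outside $O$. Use players above $k$ to reach a profile $x$ at which the move $x\to x'$ of $k$ belongs to $O$. Make that move, and then use players above $k$ to reach $a'$. The length of this detour does not depend on $\beta$.

Steps by players above $k$ have delay at most $\kappa_k(a)-1$. By the calculation in (12), they contribute $O(e^{-\beta})$ to (10). The same holds for the step $x\to x'$, unless $k\ge2$ and $a_j=0$ for all $j>k$.

In that remaining case, $x$ differs from $a$ only in the coordinate $k+1$, which is hidden from $k$. Hence $P(x,x')=P(a,a')$, and the contribution of this step is
$$\pi(a)/\pi(x)=e^{-\beta v_{k+1}(a)}\to0.$$
By Lemma 10, the stable states are the maximizers of $V$.

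*The maximizers.* For $k\ge3$, raising $a_k$ increases $V$ by at least
$$\lambda_k-2^{-k}-2\sum_{j>k}2^{-j}>0.$$
So every maximizer has $a_3=\dots=a_n=1$. At such a profile, raising $a_2$ changes $V$ by
$$\lambda_2+\frac14-\frac14\sum_{j=0}^{n-3}\Big(-\frac12\Big)^j\ \ge\ \lambda_2+\frac1{16}\ >\ 0.$$
Every stable state therefore has $a_2=1$. Switching to $a_2=0$ raises $W$ by at least $1/16-2^{-n}\ge1/32$. ∎
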